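# Channel access for correlated Gaussian sensors in the mean-field regime: when a common threshold is optimal, and how to learn it

Claude

*Autonomous unpublished manuscript*

## Abstract

When many sensors share a collision channel, a hidden component common to their observations makes the load random, however large the network is. We study remote estimation in this setting for equicorrelated isotropic Gaussian observations, as the number of sensors tends to infinity. Sensors may use different and arbitrary policies, and the estimator is unrestricted. For every dimension and capacity, we prove that a common threshold is the unique global optimum once the correlation is below a positive constant. At sufficiently strong correlation, a periodic policy beats every collection of thresholds. As the capacity $\kappa$ tends to zero, we locate the sharp transition at which a common threshold stops being asymptotically optimal. These results also solve a learning problem. For independent Gaussian sensors with unknown mean and a sufficiently large finite number $M$ of training samples, a threshold around the sample mean is exactly minimax in the mean-field limit. Its capacity back-off is asymptotic to an explicit multiple of $(\log M)/M$.

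## 1. Introduction

Event-triggered communication spends a scarce channel on the most surprising measurements. If the sensors are independent and their law is known, the fraction that transmits is nearly deterministic and can be set just below capacity. Sensors that monitor the same environment, however, tend to be surprised together. So do independent sensors whose policies were fitted to the same imperfect data. In both cases a threshold rule can overload the channel, and it is unclear whether thresholds are the right policies at all.

We examine this question for observations $X_i=S+Z_i$, where the Gaussian vector $S$ is hidden from everyone. The values of $S$ that overload the channel form an *outage set*, which depends on the policies. Silence also carries information to the estimator. Both effects make the problem non-convex, and a proof of global optimality has to control them together.

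Threshold optimality for one sensor is usually proved by rearrangement (Hajek et al., 2008; Lipsa and Martins, 2011). Vasconcelos and Martins (2017) established a threshold structure for independent sensors on a collision channel. Vasconcelos and Martins (2016) allowed a common component that the sensors observe. Zhang et al. (2022) optimized within the class of common thresholds for independent sensors and general capacity. For two correlated Gaussian sources and a centralized scheduler, Vasconcelos and Mitra (2018) obtained person-by-person optimality. The closest work is Vasconcelos (2021), which formulates the mean-field problem for independent sensors with a common policy and computes locally optimal thresholds. It learns them from data using a capacity back-off, whose size is left as a design parameter.

We first derive the mean-field limit without restricting the policies or the estimator (Theorem 1). Our main result solves it exactly on an interval of positive correlations, in every dimension and at every capacity (Theorem 2). To our knowledge, this is the first global optimality theorem for estimating sensor observations with a hidden common component over a collision channel. The restriction on the correlation cannot be removed (Theorem 3). Theorem 2 also gives an exactly minimax learning algorithm for an unknown Gaussian mean, for all large enough sample sizes (Corollary 4). Finally, as $\kappa\to0$, we find the sharp correlation, or equivalently sample size, at which a common threshold fails (Theorem 5).

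## 2. Problem setup

Sensor $i\in\{1,\dots,n\}$ observes $X_i=S+Z_i\in\mathbb R^d$. The vectors $S\sim\mu=\mathcal N(0,\sigma^2I)$ and $Z_i\sim\mathcal N(0,I)$ are independent, so the correlation between sensors is $\sigma^2/(1+\sigma^2)$. We write $Z$ for a standard Gaussian vector, $\varphi$ for its density, and $\omega$ for a uniform point on the unit sphere. Let

$$m(t)=\mathbf E\,e^{t\omega_1}.$$

On $[0,\infty)$ this function is increasing and log-convex, with $m(0)=1$ and $(\log m)'\le1$.

Sensor $i$ is silent when $X_i$ lies in a Borel set $A_i$, and otherwise sends $(i,X_i)$. A *threshold policy* is one for which $A_i$ is a ball. If at most $k(n)$ sensors transmit, all packets arrive. Otherwise the receiver sees only a collision symbol. We assume $k(n)/n\to\kappa\in(0,1)$ and define

$$J_n(\sigma)=\inf\ \frac1n\sum_{i=1}^n\mathbf E|X_i-\hat X_i|^2 .$$

The infimum is over all sets $A_1,\dots,A_n$ and all measurable estimators. Randomization does not change it, since one can condition on the random seed.

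A *design* is a jointly measurable random Borel set $A$, which represents the population of policies. Put

$$q_A(s)=\int_{A^c}\varphi(x-s)\,dx,\qquad u_A=1-q_A,\qquad e_A(s)=\min_\theta\int_A|x-\theta|^2\varphi(x-s)\,dx\le d.$$

The load is $q=\mathbf Eq_A$, the error is $e=\mathbf Ee_A$, and the outage set is $O=\{q>\kappa\}$. With $V(O)=\min_\alpha\int_O|s-\alpha|^2d\mu$, define

$$\mathcal J(A)=d-\int_{O^c}(d-e)\,d\mu+V(O),\qquad J(\kappa,\sigma)=\inf_A\mathcal J(A).\tag{1}$$

**Theorem 1.** *For every $\sigma\ge0$, $J_n(\sigma)\to J(\kappa,\sigma)$. The limit is nondecreasing in $\sigma$ and continuous for $\sigma>0$.*

**Proof.** For $\eta\in(0,1)$, let $A^\eta$ equal $\mathbb R^d$ with probability $\eta$ and $A$ otherwise. It has load $(1-\eta)q$ and error at most $e+\eta d$.

*Lower bound.* Given $A_1,\dots,A_n$, let $A$ be uniform among them, and let $O$ be the outage set of $A^\eta$. Condition on $S=s$ and on all $X_j$ with $j\ne i$. The estimate $\hat X_i$ is then constant on $\{X_i\in A_i\}$, so its mean-squared error is at least $e_{A_i}(s)$. We use this bound for $s\notin O$.

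For $s\in O$ we have $q(s)>\kappa/(1-\eta)$. By Chebyshev's inequality, a collision occurs with conditional probability $1-o(1)$, uniformly in $s$ and the policies. On a collision, $\hat X_i$ is a constant. For an event $E$,

$$\min_\alpha\mathbf E[|X_i-\alpha|^2;E]=\mathbf E[|X_i|^2;E]-|\mathbf E[X_i;E]|^2/\mathbf P(E).\tag{2}$$

This quantity is small when $\mathbf P(E)$ is small. When $\mathbf P(E)$ is bounded below, it is uniformly continuous in $E$ for the distance $\mathbf P(E\triangle E')$. Hence it is uniformly continuous on all events, and $\{S\in O\}$ contributes at least $d\,\mu(O)+V(O)-o(1)$. The total cost is at least $\mathcal J(A^\eta)-\eta d-o(1)$.

*Upper bound.* Fix a design $A$ with outage set $O$. Let $\lceil\sqrt n\rceil$ pilot sensors always transmit, and let $\hat S$ be their average. Give the other sensors independent copies of $A^\eta$, known to the receiver.

Let $\theta_A^L(s)$ be the projection of the minimizer in $e_A(s)$ onto the ball of radius $L$ around $s$. For a null set $A$, take $\theta_A^L(s)=s$. This estimate is continuous in $s$. Its error is at most $d$ by convexity, and tends to $e_A(s)$ as $L\to\infty$. After a success, estimate silent sensor $i$ by $\theta^L_{A_i}(\hat S)$. After a collision, use the minimizer $\alpha$ in $V(O)$.

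Since $\hat S\to S$, the law of large numbers gives the following limits, conditionally on $S=s$.

- The average error computed as if there were a success tends to $\mathbf E\int_{A^\eta}|x-\theta^L_{A^\eta}(s)|^2\varphi(x-s)dx\le d$.
- The average error computed as if there were a collision tends to $d+|s-\alpha|^2$.
- The transmitting fraction tends to $(1-\eta)q(s)$, which is below $\kappa$ for $s\notin O$.

Both error averages are bounded in $L^2$. Taking expectations, then $L\to\infty$ and $\eta\to0$, gives $\limsup J_n\le\mathcal J(A)$.

For monotonicity, split $S$ into two independent Gaussian terms and condition on one. For continuity, note that $q$, $e$ and $O$ do not depend on $\sigma$, while $(1+|s|^2)\mu(ds)$ is continuous in total variation for $\sigma>0$. By the argument following (2), the functionals $\mathcal J(A)$ are equicontinuous in $\sigma$. ∎

**Remark.** The pilots reveal $S$ using a vanishing fraction of the channel. The natural baseline is therefore the error $d$. A fixed schedule attains $d(1-\kappa)$.

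## 3. Solving the optimization problem

Let $Q_r(t)=\mathbf P(|Z+s|>r)$ for $|s|=t$. Write $f_{d+2}(\cdot\,;\nu)$ for the chi-square density with $d+2$ degrees of freedom and noncentrality $\nu$. Differentiating the Poisson mixture formula for the noncentral chi-square law gives

$$Q_r'(t)=2t\,f_{d+2}(r^2;t^2).\tag{3}$$

Define $r_0$ by $\mathbf P(|Z|>r_0)=\kappa$, and set

$$b=2f_{d+2}(r_0^2;0),\qquad J_0=\mathbf E\big[|Z|^2;|Z|\le r_0\big].$$

**Theorem 2 (Exact global optimality).** *For every $d\ge1$ and $\kappa\in(0,1)$ there is $\sigma_0>0$ with the following property. For $0<\sigma\le\sigma_0$, a deterministic ball $B=\{|x|\le r\}$ minimizes (1) over all designs. Every minimizer equals $B$ almost surely, up to Lebesgue-null sets. Moreover, $J(\kappa,0)=J_0$, and as $\sigma\to0$,*

$$\kappa-\mathbf P(|Z|>r)\sim2b\,\sigma^2\log\frac1\sigma,\qquad J(\kappa,\sigma)-J_0\sim2b\,r_0^2\,\sigma^2\log\frac1\sigma .$$

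The proof places a Lagrange multiplier on the boundary of the ball's outage set. We show that a design at distance $D$ from the ball loses at least $cD^2$ in the Lagrangian. We then show that moving the outage set recovers only $o(D^2)$.

In Sections 3.1–3.3, the constants $c,C>0$ depend only on $d$ and $\kappa$ and may change from line to line. All $o(\cdot)$ terms refer to $\sigma\to0$ and are uniform over the sets and designs considered.

### 3.1. Stability for independent sensors

For $B=\{|x|\le r\}$ and a Borel set $A$, define

$$D(A)^2=\int(\mathbf 1_A-\mathbf 1_B)(|x|^2-r^2)\varphi\,dx=\int_{A\triangle B}\big||x|^2-r^2\big|\,\varphi\,dx .$$

**Lemma 1.** *There is $c_0>0$ such that, for all $r\in[r_0/2,2r_0]$, all Borel sets $A$ and all measurable $\xi\ge0$,*

$$\Big|\int_Ax\varphi\,dx\Big|^2\le(1-c_0)\,u_A(0)\,D(A)^2,\tag{4}$$

$$\Big(\int_{A\triangle B}\xi\varphi\,dx\Big)^2\le C\,D(A)^2\Big(\sup_{|x|\le2r_0+1}\xi^2+\int\xi^2\varphi\,dx\Big).\tag{5}$$

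**Proof.** Let $H(\theta,a)=\mathbf E(a-|Z-\theta|^2)_+$. Since $H(\theta,r^2+|\theta|^2/4)\to0$ as $|\theta|\to\infty$, there is $L$ such that this quantity is at most $H(0,r^2)$ for $|\theta|>L$. For $|\theta|\le L$, equation (3) gives

$$H(0,r^2)-H(\theta,r^2)=\int_0^{r^2}\big(Q_{\sqrt t}(|\theta|)-Q_{\sqrt t}(0)\big)dt\ge c_0|\theta|^2$$

for some $c_0\in(0,1/4]$. As $H$ is increasing and 1-Lipschitz in $a$, we obtain $H(\theta,r^2+c_0|\theta|^2)\le H(0,r^2)$ for every $\theta$. Therefore

$$\int_A(r^2+c_0|\theta|^2-|x-\theta|^2)\varphi\,dx\le\int_B(r^2-|x|^2)\varphi\,dx.$$

This rearranges to $2\theta\cdot\int_Ax\varphi\,dx-(1-c_0)|\theta|^2u_A(0)\le D(A)^2$. Maximizing over $\theta$ proves (4).

For every $t>0$, the set $\{||x|^2-r^2|\le t\}$ has Gaussian measure at most $Ct$. So $A\triangle B$ has measure at most $\inf_t(Ct+D(A)^2/t)\le CD(A)$. This bounds the integral in (5) over $|x|\le r+1$. The rest of $A\triangle B$ has measure at most $D(A)^2$, and there we use Cauchy–Schwarz. ∎

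With $r=r_0$, inequality (4) gives $e_A(0)\ge J_0+r_0^2(\kappa-q_A(0))$. Hence $J(\kappa,0)=J_0$.

### 3.2. The candidate and its Lagrangian

Put $\ell=\sqrt{\log(1/\sigma)}$. For $R\in[\sigma\ell,3\sigma\ell]$, choose $r$ so that $Q_r(R)=\kappa$, and note that $r\to r_0$. The outage set of $B=\{|x|\le r\}$ is the complement of $K=\{|s|\le R\}$.

Let $\theta^\star(s)$ be the minimizer in $e_B(s)$. It is smooth and rotation-equivariant, with $\theta^\star(0)=0$. Define the radial function

$$\psi(x)=\int_K|x-\theta^\star(s)|^2\varphi(x-s)\,\mu(ds)-\lambda\,\mathbf E\varphi(x-R\omega),$$

where $\lambda$ is chosen so that $\psi=0$ on $|x|=r$. Then $\lambda\to r_0^2$.

Let $\rho(t)=c_d\,t^{d-1}\sigma^{-d}e^{-t^2/2\sigma^2}$ be the density of $|S|$. Let $w(t)=d-e_B(s)+t^2$ for $|s|=t$. On $[0,1]$, the function $w$ is smooth and lies between two positive constants. We choose $R$ to satisfy

$$\lambda Q_r'(R)=w(R)\rho(R).\tag{6}$$

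Such an $R$ exists by continuity. Indeed, $Q_r'(R)/R\to b$, while $\rho(R)/R$ tends to $\infty$ at $R=\sigma\ell$ and to $0$ at $R=3\sigma\ell$. From (6) and the Gaussian tail estimate $\mu(K^c)\sim\rho(R)\sigma^2/R$, we get

$$\rho(R)\asymp R,\qquad R^2\sim4\sigma^2\log(1/\sigma),\qquad\mu(K^c)\asymp\sigma^2.\tag{7}$$

**Lemma 2.** *Uniformly over $|x|\ne r$,*

$$\frac{\psi(x)}{(|x|^2-r^2)\varphi(x)}\ge1-o(1).$$

**Proof.** We have

$$\frac{\psi(x)}{\varphi(x)}=\int_K|x-\theta^\star(s)|^2e^{s\cdot x-|s|^2/2}\mu(ds)-\lambda e^{-R^2/2}m(R|x|).$$

On compact sets, the difference between this function and $|x|^2-r^2$ tends to zero in $C^1$. The difference vanishes on $|x|=r$, so the claim holds on every compact set.

For $|x|\ge1$, the first term is at least $(1-o(1))|x|^2I(x)$, where

$$I(x)=\int_0^Rm(t|x|)\rho(t)\,dt\ge1-o(1).$$

Fix $L\ge2$. If $R|x|\le L$, then $|x|^2I(x)\ge\frac12e^{-L}|x|^2m(R|x|)$. If $R|x|>L$, restrict the integral to $[R-1/|x|,R]\subset[R/2,R]$. There $\rho$ is decreasing and $m(t|x|)\ge e^{-1}m(R|x|)$. By (7),

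$$|x|^2I(x)\ge e^{-1}|x|\rho(R)\,m(R|x|)\ge cL\,m(R|x|).$$

Given $\eta>0$, first choose $L$ large and then choose a large compact set. Outside that set, $\lambda m(R|x|)\le\eta|x|^2I(x)$, and so $\psi/\varphi\ge(1-\eta-o(1))|x|^2$. ∎

**Proposition 1.** *For small $\sigma$ and every Borel set $A$,*

$$\int_K(e_A-e_B)\,d\mu+\lambda\,\mathbf E(q_A-q_B)(R\omega)\ge c\,D(A)^2.\tag{8}$$

*Also, $|e_A(s)-e_B(s)|\le CD(A)$ for $|s|\le2R$.*

**Proof.** Put

$$v_A(s)=\int_A(x-\theta^\star(s))\varphi(x-s)\,dx,\qquad g_A=|v_A|^2/u_A,$$

with $g_A=0$ for null $A$. Then $v_B=0$, and

$$e_A(s)-e_B(s)=\int(\mathbf 1_A-\mathbf 1_B)|x-\theta^\star(s)|^2\varphi(x-s)\,dx-g_A(s).\tag{9}$$

We claim that $g_A(s)\le(1-c_0/2)D(A)^2$ for $|s|\le2R$. Note that $|u_A(s)-u_A(0)|\le CR$ there.

First suppose $u_A(0)<\eta$. Two applications of Cauchy–Schwarz give

$$g_A(s)\le\int_A|x-\theta^\star(s)|^2\varphi(x-s)\,dx\le C\sqrt{\eta+CR}.$$

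On the other hand, $D(A)^2\ge H(0,r^2)-r^2\eta$. The claim follows in this case for a small enough constant $\eta$, which we now fix.

Next suppose $u_A(0)\ge\eta$. For $|s|\le1$, the $s$-derivative of $(x-\theta^\star(s))\varphi(x-s)$ is bounded by $Ce^{2|x|}\varphi(x)$. Since $v_A=v_A-v_B$, inequality (5) gives $|v_A(s)-v_A(0)|\le CR\,D(A)$. By (4), $g_A(s)\le(1-c_0+o(1))D(A)^2$. This proves the claim.

By (9), the left side of (8) equals $\int(\mathbf 1_A-\mathbf 1_B)\psi\,dx-\int_Kg_A\,d\mu$. The first term is at least $(1-o(1))D(A)^2$ by Lemma 2, so (8) follows. The last assertion follows from (9), (5), the claim, and $D(A)\le C$. ∎

### 3.3. Proof of Theorem 2

Let $A$ be any design with $\mathcal J(A)\le\mathcal J(B)$. Put $D^2=\mathbf ED(A)^2$ and $h=q-q_B$. We must show that $D=0$.

By (5) and Jensen's inequality,

$$\|h\|_{C^2(\{|s|\le1\})}\le CD,\qquad|h(s)|\le CDe^{|s|^2/2}\quad\text{for all }s.\tag{10}$$

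Subtracting the two costs in (1) and applying (8) gives

$$0\ge cD^2-\lambda\mathbf Eh(R\omega)+\int(\mathbf 1_O-\mathbf 1_{K^c})(d-e)\,d\mu+V(O)-V(K^c).\tag{11}$$

*Step 1: the competitor is close to the ball.* For $s\in O$,

$$d-e(s)\ge\mathbf E\int_{A^c}|x-s|^2\varphi(x-s)\,dx\ge c,$$

because the transmitted mass exceeds $\kappa$. Also $V(K^c)\le d\sigma^2$. So (7) and (11) imply

$$cD^2+c\,\mu(O)\le\lambda\mathbf Eh(R\omega)+C\sigma^2.\tag{12}$$

We have $\mu(O)\le\mathcal J(A)/d\le\mathcal J(B)/d\to J_0/d<1$, while $\mu(K)\to1$. Hence there is a point $s_0\in K\setminus O$, and it satisfies $h(s_0)\le\kappa-Q_r(0)\le CR^2$. By (10), $\mathbf Eh(R\omega)\le CR^2+CDR$. Now (12) gives $D\le CR$ and $\mu(O)\le CR^2$.

To improve this, fix $\eta\in(0,1)$. By (7), the shell $(1-\eta)R\le|s|\le R$ has $\mu$-measure $\sigma^{2(1-\eta)^2+o(1)}$, which is much larger than $R^2$. It therefore contains a point $s$ with both $s$ and $-s$ outside $O$. At these points,

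$$h(\pm s)\le\kappa-Q_r((1-\eta)R)\le C\eta R^2.$$

By (10) and Taylor's theorem, both $\frac12(h(s)+h(-s))$ and $\mathbf Eh(R\omega)$ differ from $h(0)$ by at most $CDR^2$. Since $\eta$ is arbitrary and $\sigma=o(R)$, inequality (12) yields

$$D=o(R),\qquad|h(0)|=o(R^2).\tag{13}$$

*Step 2: the shape of its outage set.* By (10) and (13), $h=o(R^2)$ on $|s|\le2R$. Thus $q<\kappa$ on $|s|\le R/2$ and $q>\kappa$ on $|s|=2R$. For $t\in[R/2,1]$, equations (3) and (10) give

$$\partial_tq(t\omega)=\big(1+\mathcal O(D/R)\big)Q_r'(t)>0.\tag{14}$$

So, within the unit ball, each ray enters $O$ exactly once, at a radius $t(\omega)\in(R/2,2R)$, and stays in $O$.

Let $F=\{|s|>1\}\setminus O$. On $F$ we have $|h|\ge Q_r(1)-\kappa\ge c$, so $1\le CD^2e^{|s|^2}$ by (10). Consequently,

$$\int_F(1+|s|^2)\,d\mu\le CD^2\,\mathbf E\big[(1+|S|^2)e^{|S|^2};|S|>1\big]=o(1)D^2.\tag{15}$$

Let $\alpha$ be the $\mu$-centroid of $O$. We have $\mu(O)\ge\mu(2R<|s|\le1)=\sigma^{8+o(1)}$, whereas $\int_{|s|>3R}|s|\,d\mu\le\sigma^{18+o(1)}$. Hence $|\alpha|\le4R$. Since $K^c$ has centroid zero,

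$$V(O)-V(K^c)=\int(\mathbf 1_O-\mathbf 1_{K^c})|s-\alpha|^2d\mu+|\alpha|^2\mu(K^c).$$

Insert this identity in (11). Use (7), (15), polar coordinates, and

$$h(R\omega)=q(R\omega)-\kappa=\int_{t(\omega)}^R\partial_tq(t\omega)\,dt.$$

With oriented integrals, the result is

$$0\ge(c-o(1))D^2+c\sigma^2|\alpha|^2+\mathbf E\int_{t(\omega)}^R\Phi_\omega(t)\,dt,\tag{16}$$

where

$$\Phi_\omega(t)=\big(d-e(t\omega)+|t\omega-\alpha|^2\big)\rho(t)-\lambda\,\partial_tq(t\omega).$$

*Step 3: moving the outage boundary gains too little.* Put $\zeta=D/R+R|\alpha|=o(1)$ and

$$\chi(t)=\frac{w(t)\rho(t)}{\lambda Q_r'(t)}.$$

By (14) and the last assertion of Proposition 1, on $[R/2,2R]$ we have

$$\Phi_\omega(t)=\lambda Q_r'(t)\big[(1+\mathcal O(\zeta))\chi(t)-(1+\mathcal O(\zeta))\big].$$

Equation (6) says that $\chi(R)=1$. On the same interval, since $R/\sigma\to\infty$,

$$(\log\chi)'(t)=-t/\sigma^2+\mathcal O(1/R)\le-cR/\sigma^2.$$

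It follows that $\operatorname{sgn}(R-t)\Phi_\omega(t)\ge0$ when $|t-R|\ge C\zeta\sigma^2/R$. For the remaining $t$, the same quantity is at least $-C\zeta R$. Every oriented integral in (16) is therefore at least $-C\zeta^2\sigma^2$, and

$$0\ge\Big(c-o(1)-C\frac{\sigma^2}{R^2}\Big)D^2+(c-CR^2)\,\sigma^2|\alpha|^2.$$

By (7), both coefficients are positive for small $\sigma$. Hence $D=0$, which proves optimality and uniqueness.

Finally, (3) gives $\kappa-Q_r(0)=Q_r(R)-Q_r(0)\sim bR^2/2$. Since $e_B(s)=e_B(0)+\mathcal O(|s|^2)$ on $K$ and $\mu(K^c)=\mathcal O(\sigma^2)$,

$$\mathcal J(B)=e_B(0)+\mathcal O(\sigma^2)=J_0+(r_0^2+o(1))(\kappa-Q_r(0))+\mathcal O(\sigma^2).$$

Both asymptotic formulas now follow from (7). ∎

### 3.4. Strong correlation

When $\sigma$ is large, a sensor can barely tell whether its own $Z_i$ is large. Its silence can still be informative if the silent set is periodic. This construction adapts binning for a receiver with side information (Wyner and Ziv, 1976; Zamir et al., 2002).

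**Theorem 3.** *For all $d$, $\kappa$ and $\sigma$,*

$$J(\kappa,\sigma)\le d(1-\kappa)-\frac{8}{e\pi^2}\min\{\kappa,1-\kappa\}.$$

*The infimum of (1) over designs with convex silent sets tends to $d(1-\kappa)$ as $\sigma\to\infty$. Thus, for large $\sigma$, every collection of thresholds is suboptimal by a fixed margin, even if centers and radii vary between sensors.*

**Proof.** Take $A=\{x:\cos(x_1-\Theta)\ge0\}$ with $\Theta$ uniform on $[0,2\pi]$. Its load is identically $1/2$. The Fourier series of the square wave gives

$$u_A(s)=\tfrac12+\tfrac2\pi e^{-1/2}\cos(s_1-\Theta)+\text{higher odd harmonics}.$$

Also $\int_A(x_1-s_1)\varphi(x-s)\,dx=\partial_1u_A(s)$. Use the estimate $s-(\beta\sin(s_1-\Theta),0,\dots,0)$. Averaged over $\Theta$, its error is

$$\frac d2-\frac{2\beta}{\pi\sqrt e}+\frac{\beta^2}4,$$

whose minimum over $\beta$ is $d/2-4/(e\pi^2)$. Use this design with probability $2\min\{\kappa,1-\kappa\}$. Otherwise use $\mathbb R^d$ if $\kappa\le1/2$, and $\emptyset$ if $\kappa>1/2$. The load is identically $\kappa$, so $O=\emptyset$ and the first claim follows.

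A fixed schedule uses convex sets and attains $d(1-\kappa)$. Conversely, consider a convex design with $\mathcal J\le d$. The density of $\mu$ is at most $C\sigma^{-d}$, so

$$d\ge V(O)\ge c\sigma^2\mu(O)^{1+2/d}.$$

Hence $\mu(O)\to0$ uniformly over such designs.

If $\operatorname{dist}(s,\partial A)>L$, the ball of radius $L$ around $s$ lies inside $A$ or inside $A^c$. In either case $e_A(s)\ge d\,u_A(s)-\varepsilon_L$, where $\varepsilon_L\to0$ as $L\to\infty$. The standard Gaussian measure of the $t$-neighborhood of the boundary of any convex set is at most $C_dt$ (Bhattacharya and Ranga Rao, 1976, Section 3). Therefore

$$\mathcal J\ge\int e\,d\mu\ge d(1-\kappa)(1-\mu(O))-\varepsilon_L-dC_dL/\sigma.$$

Let $\sigma\to\infty$ and then $L\to\infty$. ∎

## 4. Data-driven algorithm

Now let the sensors be independent $\mathcal N(s,I)$, with $s\in\mathbb R^d$ fixed and unknown. A learning algorithm receives $M\ge1$ independent training samples from this law and chooses all policies and the estimator. Let $\mathcal R_{n,M}$ be the infimum, over such algorithms, of the worst-case expected normalized error over $s$.

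> **Algorithm 1.**
> 1. Compute the training mean $\bar x$.
> 2. With $\sigma^2=1/M$, minimize $\mathcal J(\{|x|\le r\})$ over the scalar $r$.
> 3. Let sensor $i$ transmit when $|X_i-\bar x|>r$. As in Theorem 1, make $\lceil\sqrt n\rceil$ sensors pilots and mute a fraction that vanishes sufficiently slowly.
> 4. After a success, estimate $s$ from the pilots and use the resulting conditional mean for silent sensors. After a collision, output $\bar x$.

**Corollary 4 (Exact minimax learning).** *In this Gaussian location model, $\lim_n\mathcal R_{n,M}=J(\kappa,M^{-1/2})$ for every $M\ge1$. For every finite $M\ge\sigma_0^{-2}$, Algorithm 1 attains this limit. As $M\to\infty$, its back-off $\delta_M=\kappa-\mathbf P(|Z|>r)$ and the minimax excess error satisfy*

$$\delta_M\sim b\,\frac{\log M}M,\qquad\lim_n\mathcal R_{n,M}-J_0\sim b\,r_0^2\,\frac{\log M}M.$$

**Proof.** For every $s$, the vectors $X_i-\bar x$ follow the model of Section 2 with $S=s-\bar x$ and $\sigma^2=1/M$. Translating any scheme by $\bar x$ gives $\mathcal R_{n,M}\le J_n(M^{-1/2})$.

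Under the prior $s\sim\mathcal N(0,vI)$, the posterior is Gaussian with covariance $(M+1/v)^{-1}I$. Conditioning on the training data gives $\mathcal R_{n,M}\ge J_n((M+1/v)^{-1/2})$. Let $n\to\infty$ and then $v\to\infty$, using Theorem 1.

The remaining claims follow from Theorem 2 and the construction in Theorem 1. The projection in that construction is unnecessary for a ball, whose conditional mean is bounded. ∎

**Remark.** The algorithm is exactly optimal at finite $M$, including against learners that assign a different policy to every sensor. The model is parametric, unlike the density estimation setting of Vasconcelos (2021).

## 5. Sample complexity analysis

We now ask how much correlation, or how little data, a common threshold tolerates on a heavily contested channel. Define the *gain per unit of capacity*

$$G=\frac{d-J(\kappa,\sigma)}{\kappa}.$$

Let $G^{\rm com}$ be the same quantity with the design restricted to one deterministic ball, of any center and radius. A fixed schedule has gain $d$.

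The function $x^2/m(x)$ is strictly log-concave on $(0,\infty)$ and vanishes at both ends. Let $x_d$ be its maximizer and $\gamma_d$ its maximum.

**Theorem 5 (Sharp transition).** *Fix $d$, let $\kappa\to0$, and put $a=\sqrt{2\log(1/\kappa)}$. Let $\sigma=\sigma(\kappa)\ge0$ satisfy $\sigma a^2\to y\in[0,\infty]$.*

1. *If $y\le x_d$, then $G\sim G^{\rm com}\sim a^2/m(y)$.*
2. *If $y>x_d$ and $\sigma a\to0$, then*
$$G\sim\frac{\gamma_d}{\sigma^2a^2},\qquad\limsup\frac{G^{\rm com}}G\le\frac{y^2}{\gamma_d\,m(y)}<1.$$
*Here $y^2/m(y)$ is read as $0$ when $y=\infty$.*
3. *If $\liminf\sigma a>0$, then $G=\Theta(1)$.*

**Proof.** Put $R=\sigma a$, which tends to zero in cases 1 and 2. Fix a small $\eta>0$. We repeatedly use

$$\mathbf E\big[|Z|^2;|Z|>(1+\eta)a\big]=o(\kappa).\tag{17}$$

For a design $A$, let $p(x)=\mathbf P(x\notin A)$ and $T(s)=\int p(s+z)|z|^2\varphi(z)\,dz$. Bessel's inequality gives $|\int_A(x-s)\varphi(x-s)dx|^2\le u_A(s)q_A(s)$. Hence

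$$T\le d-e\le T+q.\tag{18}$$

*Upper bounds.* By (17), $T\le((1+\eta)^2a^2+o(1))\kappa$ on $O^c$. With (1) and (18), this gives the upper bound when $y=0$.

Suppose $y>0$, so that $R\ge c/a$. We may assume $\mathcal J(A)\le d$, and then $V(O)\le C\kappa a^2$. If $\alpha$ attains $V(O)$, Markov's inequality gives

$$\mu\big(O\cap\{|s-\alpha|\ge\eta R\}\big)\le\kappa^{1-o(1)}.$$

Every ball of radius $\eta R$ inside $\{|s|\le(1-\eta)R\}$ has measure at least $\kappa^{(1-\eta)^2}$ for small $\kappa$. Every ball of radius $3\eta R$ contains an open ball of radius $\eta R$ disjoint from $\{|s-\alpha|<\eta R\}$. Thus every ball of radius $3\eta R$ inside $\{|s|\le(1-\eta)R\}$ meets $O^c$.

Apply this to the balls centered on $|s|=(1-4\eta)R$. It follows that the convex hull of $O^c\cap\{|s|\le R\}$ contains $\{|s|\le(1-7\eta)R\}$. The function

$$q(s)e^{|s|^2/2}=\int p(x)e^{s\cdot x}\varphi(x)\,dx$$

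is convex, so $q\le\kappa e^{R^2/2}$ on that smaller ball.

Let $R'=(1-8\eta)R$ and $|s|\le\eta R$. Averaging the bound on $q(s+R'\omega)$ over $\omega$ gives

$$\int p(s+z)\,m(R'|z|)\,\varphi(z)\,dz\le\kappa e^{R^2}.$$

Together with (17), this implies

$$T(s)\le\kappa e^{R^2}\max_{0\le t\le(1+\eta)a}\frac{t^2}{m(R't)}+o(\kappa).\tag{19}$$

The points of $O^c$ with $|s|>\eta R$ contribute at most $C\kappa a^2\mathbf P(|Z|>\eta a)=o(\kappa)$ to the gain. Use (1) and (18), substitute $x=R't$, and let $\eta\to0$. We obtain

$$\limsup R^2G\le\sup_{0\le x\le y}x^2/m(x).$$

This is the required upper bound in both cases, because $R\sim y/a$ when $y<\infty$.

For a deterministic ball with center $z_0$ and radius $r$, the transmitting region contains a half-space at signed distance $r-|z_0|$ from the origin. Since $q(0)\le\kappa e^{R^2/2}$, we get $r-|z_0|\ge(1-o(1))a$. The maximum in (19) may therefore be restricted to $t\ge(1-\eta)a$. Letting $\eta\to0$ gives $\limsup R^2G^{\rm com}\le y^2/m(y)$.

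*Lower bounds.* Put $R_1=(1+\eta)R$. Use $\{|x|\le r\}$ with probability $\nu$ and $\mathbb R^d$ otherwise, where $\nu Q_r(R_1)=\kappa$ and $r\to\infty$. Then $O=\{|s|>R_1\}$, so $\mu(O)=o(1)$ and $V(O)=o(\kappa)$ by (17). On $O^c$ we have $T\ge(r-R_1)^2\nu Q_r(0)$. Moreover,

$$Q_r(R_1)\le\mathbf E[m(R_1|Z|);|Z|>r]\le m(R_1r)\,\mathbf E[e^{R_1(|Z|-r)};|Z|>r]=(1+o(1))\,m(R_1r)\,Q_r(0).$$

The last step holds because $R_1\to0$ and the overshoot $|Z|-r$, given $|Z|>r$, has uniformly exponential tails. So this design has gain at least $(1-o(1))r^2/m(R_1r)-o(1)$.

In case 1, take $\nu=1$, which forces $r\sim a$. In case 2, take $r=x_d/R_1$. Then $\limsup r/a<1$, so $\nu\to0$ and the design is valid. Letting $\eta\to0$ completes both cases.

*Case 3.* A fixed schedule gives $G\ge d$. Suppose that $G\to\infty$ along a subsequence. Choose $\sigma'\le\sigma$ with $\sigma'a\to0$ so slowly that $\sigma'a^2\to\infty$ and $\gamma_d/(\sigma'a)^2\le G/2$. Monotonicity in Theorem 1 and case 2 give $G\le(1+o(1))G/2$, a contradiction. ∎

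**Remark (Interpretation).** For independent sensors with known mean, the gain grows like $2\log(1/\kappa)$. Any fixed positive correlation makes it bounded.

In the learning problem, $\sigma^2=1/M$, so the gain stays bounded when $M=\mathcal O(\log(1/\kappa))$. For larger $M$, the transition to asymptotic optimality of a common threshold occurs at

$$M\sim(2/x_d)^2\log^2(1/\kappa).$$

Between these scales the optimal gain is asymptotic to $\gamma_dM/(2\log(1/\kappa))$. It is attained by muting almost all sensors and giving the rest a lower threshold.

## 6. Numerical results

For $d=1$ we have $b=2r_0\varphi(r_0)$ and $J_0=1-\kappa-b$. Evaluating the formulas above gives the following rounded values.

| Quantity | $\kappa=0.5$ | $\kappa=0.1$ |
|---|---|---|
| Optimal error at $\sigma=0$ | 0.071 | 0.561 |
| Optimal back-off as $M\to\infty$ | $0.429\,(\log M)/M$ | $0.339\,(\log M)/M$ |
| Minimax excess error as $M\to\infty$ | $0.195\,(\log M)/M$ | $0.918\,(\log M)/M$ |
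| Best threshold error as $\sigma\to\infty$ | 0.500 | 0.900 |
| Periodic upper bound, any $\sigma$ | 0.351 | 0.870 |

Here $m=\cosh$, so $x_1\approx2.065$ solves $x\tanh x=2$, and $\gamma_1\approx1.06$. The asymptotic transition in Theorem 5 lies at $M\approx0.94\log^2(1/\kappa)$.

## 7. Conclusions and future work

For equicorrelated Gaussian sensors in the mean-field regime, a common threshold is exactly and uniquely optimal at weak correlation, and all threshold designs are suboptimal at strong correlation. An unknown mean acts as a correlation of the same kind, so the first result also identifies a minimax learning algorithm and its back-off.

Our proof does not give a numerical value for $\sigma_0$, and the transition is located sharply only as $\kappa\to0$. The optimal design at fixed capacity and larger correlation remains open. So does exact optimality for finitely many sensors and for non-Gaussian observations.
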